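# Conjugate Window Corrections for False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bi-Gaussian mirrors method of Wu, Yuan and Jiang (2026) handles an asymmetric test statistic by adding a window count $D$ to the usual mirror count $N$. We observe that this amounts to selecting $D$ variables that the mirror does not certify, and counting all of them as false. We ask what such variables must cost if null exchangeability is to give finite-sample control of the false discovery rate (FDR). Counting them as false is not enough. Over all stopping cutoffs and all selections that it permits, the estimate $1+N+D$ inflates the FDR by a worst-case factor of exactly $3/2$. For a positive integer $k$, the estimate $k+N+cD$ is valid if and only if $1/k+1/c\le 1$, so the optimal offset and price are Hölder conjugates. For each conjugate pair we also find the pointwise smallest valid estimate, which is nonlinear. The resulting procedure allows the weights to be tuned, and it recovers signals that no knockoff filter can.

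## 1 Introduction

Studies in genomics and related fields often measure thousands of covariates, of which only a few affect the response. Let $X=(X_1,\dots,X_p)^\top$ be the covariates and $Y$ the response, and consider the hypotheses
$$H_{0j}:\ Y\perp X_j\mid X_{-j},\qquad j=1,\dots,p.$$
Write $\mathcal H_0$ for the set of *nulls* and $\mathcal H_1$ for the set of *non-nulls*. The false discovery proportion of a set $S$ is
$$\mathrm{FDP}(S)=\frac{|S\cap\mathcal H_0|}{|S|\vee1}.$$
Following Benjamini and Hochberg (1995), we seek a selection $\widehat{\mathcal H}_1$ with $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}(\widehat{\mathcal H}_1)\le q$. Three lines of work bear on our question.

**The Knockoff-Type Methods.** Barber and Candès (2015) and Candès et al. (2018) compare each variable with a synthetic copy. The knockoff+ filter selects the variables that win by a margin, and estimates the number of false selections by $1+N$, where $N$ counts those that lose by that margin. It controls the FDR in finite samples. Rajchert and Keich (2023) studied the necessity of the offset $1$. The filter cannot select a variable that loses to its copy, however large both scores are.

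**The Mirror-Type Methods.** Xing, Zhao and Liu (2023) and Dai et al. (2023) obtain symmetric statistics from Gaussian perturbation and data splitting. Wu, Yuan and Jiang (2026) give up symmetry. Their bi-Gaussian mirrors (BGM) statistic is
$$M_j=W_j^{(1)}-\gamma_jW_j^{(2)},\qquad 0<\gamma_j\le1, \tag{1}$$
where the two nonnegative scores are exchangeable. Their Proposition 2 writes $\mathbb P(M_j>t)$ as $\mathbb P(M_j<-t)$ plus the probability of a window above $t$. This suggests estimating the number of false selections by the mirror count $N$ plus a window count $D$.

**The Simultaneous Methods.** Bounds that hold at all thresholds also cover modified selections. Katsevich and Sabatti (2019) give such a bound in expectation, at the cost of a factor $1.93$. Katsevich and Ramdas (2020) and Li, Maathuis and Goeman (2024) give bounds in probability. Xu et al. (2025) develop a general theory of FDR control that holds simultaneously over a family of sets, and we use their form of guarantee.

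In this paper we examine the window count. We show that the window consists exactly of the selected variables that the mirror count does not account for. The estimate $1+N+D$ therefore treats each of them as false, which looks as cautious as possible.

It nevertheless fails. The knockoff guarantee averages over runs whose FDP is above $q$ and runs whose FDP is below $q$. Extra variables can raise the second kind of run to $q$ while leaving the first kind unchanged. This leads to our question: *what is the correct price of a selected variable that the mirror does not certify?*

We answer it exactly. An offset $k$ permits the unit price $k/(k-1)$ and no lower one. Knockoff+ is the endpoint $k=1$, where the price is infinite, and the next member of the family is $2+N+2D$. A nonlinear refinement charges small windows almost at face value and cannot be lowered at any point.

To our knowledge, the best earlier FDR bound that applies to $1+N+D$ is $1.93q$. It holds for arbitrary cutoffs. For stopping cutoffs, which include the usual first-crossing rule, we obtain the sharp factor $3/2$ and then remove the inflation without rescaling the mirror count. One could instead split the level in advance between knockoff+ and the extra variables, but the reserved share is then lost even when it goes unused. Table 1 compares these options.

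**Table 1.** Ways of reporting uncertified variables.

| Method | Allows them | Their share is data-driven | Mirror count is not rescaled | FDR $\le q$ |
|---|---|---|---|---|
| Knockoff+ | × | × | ✓ | ✓ |
| Level split in advance | ✓ | × | × | ✓ |
| $1.93(1+N+D)$ | ✓ | ✓ | × | ✓ |
| $1+N+D$ | ✓ | ✓ | ✓ | × |
| Conjugate correction | ✓ | ✓ | ✓ | ✓ |

Section 2 develops the corrections and their theory. Section 3 gives numerical values, and Section 4 concludes. The proofs are in the supplementary materials at the end.

## 2 Methodology and theoretical properties

### 2.1 Model setup and hypothesis testing

Each variable has scores $W_j^{(1)},W_j^{(2)}\ge0$, a weight $\gamma_j\in(0,1]$, and the statistic (1). Let $U_j$ and $L_j$ be the larger and the smaller score. Let $\epsilon_j$ be the sign of $W_j^{(1)}-W_j^{(2)}$, with ties broken by independent fair coins. Let $\mathcal G$ be the $\sigma$-field generated by all the triples $(U_j,L_j,\gamma_j)$ and by the non-null signs.

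**Assumption 1 (Null exchangeability).** *Given $\mathcal G$, the signs $\epsilon_j$, $j\in\mathcal H_0$, are independent and uniform on $\{-1,+1\}$.*

This holds when the two scores measure the importance of a variable and of its knockoff, and the weights are unchanged by swapping variables with their knockoffs. Without such a condition on the joint law of the signs, thresholds of knockoff type can fail (Zhang, 2026).

The two Gaussian mirror scores of Wu, Yuan and Jiang are exchangeable for non-nulls as well. They thus satisfy Assumption 1 with every variable declared null. On those scores, any rule whose validity rests on exchangeability alone makes a selection with probability at most $q$. We therefore keep their statistic and their window, but have in mind scores that can distinguish the non-nulls, such as knockoff scores. We do not use their asymptotic theorems.

### 2.2 The window count

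Put $a_j=\gamma_jU_j-L_j$. For $t\ge0$, define the *certified set*, the *mirror count* and the *window* by
$$\mathcal C(t)=\{j:a_j>t,\ \epsilon_j=+1\},\qquad N(t)=\#\{j:a_j>t,\ \epsilon_j=-1\},$$
$$\mathcal D(t)=\left\{j:\ t<M_j\le t/\gamma_j+(1/\gamma_j-\gamma_j)W_j^{(2)}\right\}.$$
Let $D(t)=|\mathcal D(t)|$ and $R(t)=\#\{j:M_j>t\}$.

Up to an endpoint, $\mathcal D(t)$ is the window in the BGM identity. The BGM cutoff retains only its part below $t/\gamma_j$. We retain all of it, because the omitted part can be the whole selection. For instance, suppose that each variable has two equal positive scores and a weight below one. Then both counts in the BGM cutoff vanish for small $t$, and every variable is selected.

**Proposition 1.** *For every $t\ge0$, $N(t)=\#\{j:M_j<-t\}$, and $\{j:M_j>t\}$ is the disjoint union of $\mathcal C(t)$ and $\mathcal D(t)$. Every $j\in\mathcal D(t)$ has $a_j\le t$.*

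Thus thresholding $M_j$ gives a knockoff selection, ordered by $a_j$, together with $D(t)$ uncertified variables.

All these sets change only on the finite grid $\mathcal A$ formed by $0$ and the numbers $|a_j|$ and $U_j-\gamma_jL_j$. Let $\mathcal F_t$ be generated by $\mathcal G$, by $N(t)$, and by the signs of the variables with $a_j\le t$. A *stopping cutoff* is a stopping time $\tau\in\mathcal A$ of this filtration, as $t$ increases.

A *correction* is a function $g:\{0,1,\dots\}^2\to(0,\infty)$, used to estimate the number of false selections. By Proposition 1, the first-crossing rule
$$\tau_g=\min\{t\in\mathcal A:\ g(N(t),D(t))\le qR(t)\},\qquad \widehat{\mathcal H}_1=\{j:M_j>\tau_g\} \tag{2}$$
uses a stopping cutoff. If no $t$ qualifies, we take $\tau_g=\max\mathcal A$ and select nothing.

Uncertified variables might also come from a pilot fit or from the literature. Given a stopping cutoff $\tau$, we therefore call any set $S$ *acceptable* if it is empty or
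$$g\big(N(\tau),\,|S\setminus\mathcal C(\tau)|\big)\le q|S|. \tag{3}$$
The analyst may choose among the acceptable sets after seeing all the data. The selection in (2) is one of them. Define the worst-case inflation
$$\Lambda(g)=\sup\ \frac1q\,\mathbb E\Big[\max_{S\text{ acceptable}}\mathrm{FDP}(S)\Big],$$
where the supremum is over $q\in(0,1)$, $p$, all distributions satisfying Assumption 1, and all stopping cutoffs. We call $g$ *valid* if $\Lambda(g)\le1$.

**Theorem 1.** *For $c\ge1$, the correction $g(N,D)=1+N+cD$ has*
$$\Lambda(g)=1+\frac1{2c}.$$

Counting each uncertified variable as one false discovery thus gives the factor $3/2$. No finite price removes the inflation. The next result shows that the failure also occurs for the first-crossing rule with a constant weight.

**Proposition 2.** *Fix $\gamma\in(0,1)$, an integer $k\ge1$ and a real $c\ge1$, and let $g(N,D)=k+N+cD$. If $k=1$ or $c=1$, then for all sufficiently small $q$ there is a distribution satisfying Assumption 1, with $\gamma_j\equiv\gamma$, under which rule (2) has $\mathrm{FDR}>q$.*

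The offset and the price must therefore be raised together.

### 2.3 The conjugate corrections

For integers $k\ge1$ and $h,l\ge0$, define
$$B_k(h,l)=\binom hk\Big/\binom{l+k}k,\qquad \Psi_k(h,l)=1-\frac1k+\frac1kB_k(h,l).$$
Let $H(t)$ and $T(t)$ be the numbers of nulls with $a_j>t$ and with sign $+1$ and $-1$, respectively.

**Lemma 1.** *Under Assumption 1, $\mathbb E\{B_k(H(\tau),T(\tau))\mid\mathcal G\}\le1$ for every stopping cutoff $\tau$.*

For $k=1$ this is the bound of Barber and Candès (2015) for $H/(1+T)$. The higher orders resemble the moment calculations of Ferreira and Zwinderman (2006) for the Benjamini–Hochberg procedure. We connect them to the FDP through a discrete form of Young's inequality.

**Lemma 2.** *For all integers $h,l\ge0$,*
$$\frac h{l+k}\le\Psi_k(h,l),$$
*with equality at $h=l+k-1$ and at $h=l+k$.*

For $k\ge2$, let $k'=k/(k-1)$ be the conjugate exponent. We define the *conjugate correction* by
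$$g_k(N,D)=\max_{0\le h\le N+k-1}\ \frac{h+D}{\Psi_k(h,N)}. \tag{4}$$

**Theorem 2.** *For every integer $k\ge2$, the correction $g_k$ is valid. Moreover,*
$$k+N+D\ \le\ g_k(N,D)\ \le\ k+N+k'D, \tag{5}$$
*with equality on the right when $N=0$ or $D=0$.*

With an empty window, $g_2$ differs from knockoff+ by one unit of offset. To state optimality, define the lowest unit price of a correction as
$$c_g=\inf_{D\ge1}\frac{g(0,D)}D.$$
By Theorem 2, $c_{g_k}=k'$.

**Theorem 3.** *Let $k\ge1$ be an integer. Let $g$ be any valid correction with $g(N,0)\le k+N$ for all $N$.*

*(i) We have $1/k+1/c_g\le1$. In particular, no such correction exists for $k=1$.*

*(ii) If $k\ge2$ and $c_g=k'$, then $g(N,D)\ge g_k(N,D)$ for all $N$ and $D$.*

No linearity or monotonicity is assumed of $g$. Part (ii) implies that lowering even one value of $g_k$ destroys validity. For linear corrections, Theorems 2 and 3 give the following characterization.

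**Corollary 1.** *For an integer $k\ge1$ and a real $c>0$, the correction $k+N+cD$ is valid if and only if*
$$\frac1k+\frac1c\le1.$$

### 2.4 A self-guiding procedure for FDR control

BGM tries $d$ weight vectors of the form $\gamma_j(\kappa)=(1+|\widehat\beta_j|)^{-\kappa}$ and keeps the largest selection. Lemma 1 also accounts for this search. We require Assumption 1 with all $d$ weight vectors included in $\mathcal G$. With knockoffs, for example, $\widehat\beta_j$ may be the sum of the fitted coefficients of a variable and its copy.

> **Algorithm 1. The self-guiding conjugate procedure**
>
> **Input:** the scores, $d$ weight vectors, an integer $k\ge2$, and the level $q$.
>
> 1. Set $q_*=q\,d^{-1/k}$.
> 2. For each weight vector, apply rule (2) with the correction $g_k$ at level $q_*$.
>
> **Output:** the largest of the $d$ selections.

**Theorem 4.** *Under Assumption 1, Algorithm 1 has $\mathrm{FDR}\le q$ for every $p$. The same holds for any other data-dependent choice among the $d$ selections. The integer $k$ may be any function of $(U_j,L_j)_{j\le p}$.*

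The window is useful when a strong signal is indistinguishable from its copy. Both scores are then large, so a small weight makes $M_j$ large whichever score wins. The next assumption describes a fraction $u$ of such signals.

**Assumption 2 (Signal strength).** *The number $p_1=|\mathcal H_1|$ tends to infinity. There are thresholds $t_p\ge0$ and sets $\mathcal E\subseteq\mathcal H_1$ with $|\mathcal E|/p_1\to u$ such that:*

*(a) Assumption 1 remains true when the members of $\mathcal E$ are declared null;*

*(b) with $o_P(p_1)$ exceptions, the nulls have $|M_j|\le t_p$, the members of $\mathcal E$ have $M_j>t_p$, and the other non-nulls lie in $\mathcal C(t_p)$.*

Write $\mathrm{Power}=\mathbb E|\widehat{\mathcal H}_1\cap\mathcal H_1|/p_1$.

**Theorem 5.** *Consider rule (2) with $g=g_k$.*

*(i) If $N(t)+D(t)\le q_0R(t)$ and $k\le(q-k'q_0)R(t)$ for some $t,q_0\ge0$, then $\widehat{\mathcal H}_1\supseteq\{j:M_j>t\}$.*

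*(ii) Under Assumption 2, if $u<q$, $k\to\infty$ and $k=o(p_1)$, then $\mathrm{Power}\to1$.*

*(iii) Under Assumption 2, any rule that selects only variables with $\epsilon_j=+1$ has $\limsup\mathrm{Power}\le1-u/2$. If $u>q$, then no rule based on the scores and weights can both have $\mathrm{Power}\to1$ and control the FDR at level $q$ whenever Assumption 1 holds.*

Part (i) shows that, for large selections and suitable $k$, the corrected rule finds everything that the estimate $N+D$ finds at a slightly lower level. Parts (ii) and (iii) show that $u=q$ is the boundary for full power, and that the rule reaches it without knowing $u$.

## 3 Numerical illustrations

Table 2 evaluates (4) directly; no simulation is involved. The first row of estimates is invalid, and the other three are valid.

**Table 2.** Estimated numbers of false selections, rounded to one decimal.

| $(N,D)$ | $(10,0)$ | $(10,2)$ | $(10,10)$ | $(50,5)$ | $(50,25)$ |
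|---|---|---|---|---|---|
| $1+N+D$ | 11 | 13 | 21 | 56 | 76 |
| $g_2(N,D)$ | 12 | 14.3 | 26.1 | 57.3 | 83.0 |
| $2+N+2D$ | 12 | 16 | 32 | 62 | 102 |
| $1.93(1+N+D)$ | 21.2 | 25.1 | 40.5 | 108.1 | 146.7 |

If $N\to\infty$ and $D/N\to y$, then (4) gives
$$\frac{g_2(N,D)}N\ \to\ \max_{0\le x\le1}\frac{2(x+y)}{1+x^2}=y+\sqrt{1+y^2}.$$
This exceeds the face value $1+y$ by at most $y^2/2$. Hence the offset $2$ already makes the surcharge on a small window a second-order effect.

## 4 Concluding remarks

Variables that a mirror does not certify can be selected with finite-sample FDR control, and their price is the Hölder conjugate of the offset. Our optimality results concern corrections that work for all stopping cutoffs and all acceptable sets. For the first-crossing rule alone, Proposition 2 shows that both constants must exceed one, but we have not determined their exact trade-off. The results also require exact null exchangeability, and it would be useful to extend them to approximate knockoffs.

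## Supplementary materials

### S.1 Proof of Proposition 1

We have $j\in\mathcal C(t)$ if and only if $\gamma_jW_j^{(1)}-W_j^{(2)}>t$. This inequality rearranges to
$$M_j>t/\gamma_j+(1/\gamma_j-\gamma_j)W_j^{(2)}.$$
The right side is at least $t$, which gives the disjoint union.

Next, $M_j<-t$ means $\gamma_jW_j^{(2)}-W_j^{(1)}>t$, which is equivalent to $\epsilon_j=-1$ and $a_j>t$. Finally, if $a_j>t$, then either $j\in\mathcal C(t)$ or $M_j<-t$. In both cases $j\notin\mathcal D(t)$. ∎

### S.2 Two reductions to coin tossing

Let $H_n$ and $T_n$ be the numbers of heads and tails in the first $n$ tosses of a fair coin.

**Lemma S1.** *Suppose that $F\ge0$ satisfies*
$$hF(h-1,l)+lF(h,l-1)\le(h+l)F(h,l)\qquad(h+l\ge1), \tag{S1}$$
*where a term with coefficient zero is omitted. Then, under Assumption 1, every stopping cutoff satisfies*
$$\mathbb E\{F(H(\tau),T(\tau))\mid\mathcal G\}\le\sup_{n\ge0}\mathbb EF(H_n,T_n).$$

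*Proof.* Condition on $\mathcal G$, so that the grid and the sets $\{j\in\mathcal H_0:a_j>t\}$ are fixed. Given $\mathcal F_t$, the counts $(H(t),T(t))=(h,l)$ are known, and all arrangements of the corresponding signs are equally likely.

Remove the nulls one at a time, in increasing order of $a_j$, breaking ties by index. Each removed sign is positive with conditional probability $h/(h+l)$. By (S1), $F(H(t),T(t))$ is a supermartingale along the finite grid. At $t=0$ the counts have the law of $(H_n,T_n)$ for some $n$. Optional stopping completes the proof. ∎

For lower bounds, define
$$\Pi_g(h,l)=\sup_{D\ge0}\frac{h+D}{g(l,D)}.$$
Call $\nu\in\{0,\dots,m\}$ a *backward stopping time* if $\{\nu=n\}$ is determined by $(H_i,T_i)_{n\le i\le m}$.

**Lemma S2.** *For every $m$ and every backward stopping time $\nu$,*
$$\Lambda(g)\ge\mathbb E\,\Pi_g(H_\nu,T_\nu).$$

*Proof.* Fix an integer $D(h,l)\ge0$ for each of the finitely many states with $h+l\le m$. Take all weights equal to one and all $L_j=0$, and use the following variables, with $s$ sufficiently large:

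- $m$ nulls with $U_j=m+1-j$, whose signs are the tosses;
- $s$ non-nulls with $U_j=m+1$ and sign $+1$;
- $s$ further nulls with $U_j=0$.

Then $\tau=m-\nu$ is a stopping cutoff, and $N(\tau)=T_\nu$.

Write $D=D(H_\nu,T_\nu)$. Form $S$ from the $H_\nu$ certified nulls, $D$ of the further nulls, and enough non-nulls to make $|S|=\lceil g(T_\nu,D)/q\rceil$. For small $q$ this is possible in every state, and $S$ is acceptable. As $q\to0$,
$$\frac{\mathrm{FDP}(S)}q\to\frac{H_\nu+D}{g(T_\nu,D)}.$$
Take expectations, and then the supremum over the choices $D(h,l)$. ∎

### S.3 Proofs of Lemmas 1 and 2

We use the identities
$$h\binom{h-1}k=(h-k)\binom hk\quad(h\ge1),\qquad \frac l{\binom{l+k-1}k}=\frac{l+k}{\binom{l+k}k}\quad(l\ge1).$$
They show that the left side of (S1), with $F=B_k$, equals
$$\big\{h-k+(l+k)\mathbf 1(l\ge1)\big\}B_k(h,l)\le(h+l)B_k(h,l).$$
If $h+l=n$, then
$$\binom nlB_k(h,l)=\binom n{l+k}. \tag{S2}$$
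Hence $\mathbb EB_k(H_n,T_n)=2^{-n}\sum_{l\ge0}\binom n{l+k}\le1$. Lemma 1 follows from Lemma S1.

For Lemma 2, the sequence $h\mapsto B_k(h,l)$ is convex on the nonnegative integers. Its values at $h=l+k-1$ and $h=l+k$ are $l/(l+k)$ and $1$. A convex sequence lies above the line through two consecutive values, so
$$B_k(h,l)\ge1-k+\frac{kh}{l+k},$$
with equality at those two points. Rearranging gives the claim. ∎

### S.4 Proof of Theorem 1

Define $F(0,0)=1/c$, and otherwise
$$F(h,l)=\frac h{1+l}+\frac l{c(h+l)}.$$
For $h\ge1$ we have $h/(1+l)\ge h/\{c(h+l)\}$, and for $h=0$ we have $F=1/c$. Therefore
$$F(h,l)\ge\max\left\{\frac h{1+l},\frac1c\right\}.$$

If $h+l\ge2$, the first term of $F$ is $B_1$ and satisfies (S1), while the second satisfies (S1) with equality. If $h+l=1$, then (S1) follows from $F\ge F(0,0)$. Also, $\mathbb EF(H_n,T_n)\le1+1/(2c)$ for every $n$.

Let $S$ be a nonempty acceptable set and put $D=|S\setminus\mathcal C(\tau)|$. It contains at most $H(\tau)+D$ nulls, and $N(\tau)\ge T(\tau)$. Thus
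$$\mathrm{FDP}(S)\le q\,\frac{H(\tau)+D}{1+T(\tau)+cD}\le qF(H(\tau),T(\tau)).$$
Lemma S1 gives $\Lambda(g)\le1+1/(2c)$.

For the lower bound, let $\nu$ be the largest $n\le m$ with $T_n=0$. Then $\Pi_g(H_\nu,T_\nu)\ge\max(\nu,1/c)$. Since $\mathbb E\nu=1-2^{-m}$ and $\mathbb P(\nu=0)=1/2$, Lemma S2 gives
$$\Lambda(g)\ge1-2^{-m}+\frac1{2c}.$$
Let $m\to\infty$. ∎

### S.5 Proof of Proposition 2

Any two numbers $a,e$ with $0<a\le\gamma e$ arise as $a=\gamma U-L$ and $e=U-\gamma L$, by taking
$$U=\frac{e-\gamma a}{1-\gamma^2},\qquad L=\frac{\gamma e-a}{1-\gamma^2}.$$
With sign $+1$, such a variable is certified for $t<a$, lies in the window for $a\le t<e$, and is unselected for $t\ge e$. With sign $-1$, it contributes only to $N(t)$, for $t<a$.

Fix positive integers $r,x,b$ with $b>k+cr$. Put $n=x+b-k$ and fix $m>n$. Use the following variables, where the null signs are fair tosses and the non-null signs are $+1$:

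- nulls $j\le n$, with $(a,e)=(1,\ 1/\gamma+j)$;
- nulls $n<j\le m$, with $(a,e)=(\gamma^{2(j-n)},\ \gamma^{2(j-n)-1})$;
- $s_0=\lceil(k+cr)/q\rceil$ non-nulls, with $a=1/\gamma+n+1$ and $e=a/\gamma$;
- $s_1=\lceil b/q\rceil-s_0$ non-nulls, with $(a,e)=(1,\ 1/\gamma)$.

We follow rule (2) as $q\to0$.

*The range $t<1$.* Here $qR(t)\to b$ from above. The windows of the nulls $j>n$ are separated intervals. When such a null enters the window, $R$ and $N$ are unchanged and the estimate increases. A first crossing in this range therefore has an empty window. It occurs if and only if $T_n\le b-k$. In that case $\mathrm{FDP}/q\to H_i/b$, where $i$ is the largest index at most $m$ with $T_i\le b-k$.

*The range $1\le t<1/\gamma$.* Here $D(t)\ge s_1\to\infty$ while $qR(t)$ stays bounded, so there is no crossing.

*The range $t\ge1/\gamma$.* Here $N(t)=0$, and $D(t)$ decreases from $H_n$ in unit steps while the $s_0$ non-nulls remain certified. The rule stops as soon as $D(t)\le r$. Thus $\mathrm{FDP}/q\to(H_n\wedge r)/(k+cr)$.

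Let $G$ be the number of heads before the $(b-k+1)$th tail. Its mean is $b-k+1$ and its variance is $2(b-k+1)$. The event $T_n\le b-k$ equals $\{G\ge x\}$, and on its complement $H_n\ge G$. Letting $m\to\infty$, the limiting value of $\mathrm{FDR}/q$ is at least
$$\mathbb E\left[\frac Gb\mathbf 1(G\ge x)+\frac{G\wedge r}{k+cr}\mathbf 1(G<x)\right]. \tag{S3}$$

If $k=1$, take $r=1$, $x=2$ and $b>1+c$. Then (S3) equals
$$1+\mathbb P(G=1)\left(\frac1{1+c}-\frac1b\right)>1.$$

If $c=1$, take $r=\lfloor b/2\rfloor$ and $x=b$, and let $b\to\infty$. Chebyshev's inequality gives $\mathbb P(G<r)=O(1/b)$. By the central limit theorem, (S3) equals
$$1+\frac{\mathbb E(b-G)^+}b+O(1/b)=1+\frac{1+o(1)}{\sqrt{\pi b}},$$
which exceeds one for large $b$.

In either case, fix parameters for which (S3) exceeds one, and then fix $m$ large. The FDR exceeds $q$ for all sufficiently small $q$. ∎

### S.6 Proof of Theorem 2

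By the equality case of Lemma 2, the term $h=N+k-1$ in (4) equals
$$N+k+\frac{N+k}{N+k-1}D.$$
This proves the lower bound in (5). The upper bound follows from $h/\Psi_k(h,N)\le N+k$ and $1/\Psi_k\le k'$. The two bounds agree when $D=0$. When $N=0$, every term of (4) has $B_k=0$, so $g_k(0,D)=k'(k-1+D)=k+k'D$.

For $h\ge N+k$, Lemma 2 gives
$$\frac{h+D}{\Psi_k(h,N)}\le\frac{(h+D)(N+k)}h\le N+k+D\le g_k(N,D).$$
Hence $h+D\le g_k(N,D)\Psi_k(h,N)$ for every $h\ge0$.

Let $S$ be a nonempty acceptable set, put $D=|S\setminus\mathcal C(\tau)|$, and evaluate $H,T,N$ at $\tau$. Since $N\ge T$ and $\Psi_k$ is nonincreasing in its second argument,
$$\mathrm{FDP}(S)\le q\,\frac{H+D}{g_k(N,D)}\le q\,\Psi_k(H,N)\le q\,\Psi_k(H,T). \tag{S4}$$
The right side does not depend on $S$. By Lemma 1, its expectation is at most $q$. ∎

### S.7 Proofs of Theorem 3 and Corollary 1

Write $c=c_g$ and $Z_n=H_n-T_n$. The hypothesis on $g$ and the definition of $c_g$ give
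$$\Pi_g(h,l)\ge\frac h{l+k},\qquad \Pi_g(0,0)=\frac1c.$$
Lemma S2 with $\nu=0$ shows that $c\ge1$.

*Part (i).* Let $\nu$ be the largest $n\le m$ with $Z_n\ge k$, and let $\nu=0$ if there is none. There are three cases.

- If $\nu=m$, then $T_m+k\le(m+k)/2$, so $H_m/(T_m+k)\ge1+2(Z_m-k)/(m+k)$.
- If $0<\nu<m$, then $Z_\nu=k$, so $H_\nu/(T_\nu+k)=1$.
- If $\nu=0$, then $\Pi_g(H_\nu,T_\nu)=1/c$.

Consequently $\Pi_g(H_\nu,T_\nu)\ge V_m$, where
$$V_m=1+\frac{2(Z_m-k)^+}{m+k}-\left(1-\frac1c\right)\mathbf 1\Big(\max_{n\le m}Z_n<k\Big).$$

The interval $[-k,k)$ contains exactly $k$ integers with the parity of $m$. The reflection principle and Stirling's formula therefore give
$$\mathbb P\Big(\max_{n\le m}Z_n<k\Big)=\mathbb P(-k\le Z_m<k)\sim k\sqrt{\frac2{\pi m}}. \tag{S5}$$
Also, $\mathbb E(Z_m-k)^+\sim\sqrt{m/(2\pi)}$. It follows that
$$\sqrt m\,(\mathbb EV_m-1)\to k\sqrt{\frac2\pi}\left(\frac1k+\frac1c-1\right). \tag{S6}$$
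Validity and Lemma S2 imply $\mathbb EV_m\le1$, so $1/k+1/c\le1$. Since $c\le g(0,1)<\infty$, this excludes $k=1$.

*Part (ii).* Now $1-1/c=1/k$, so (S6) gives $\mathbb EV_m=1+o(m^{-1/2})$. Fix a state $(h,l)$ with $h\le l+k-1$, and put $n_0=h+l$. For $m>n_0$, define
$$\Omega_m=\big\{(H_{n_0},T_{n_0})=(h,l),\ \ Z_n<k\text{ for all }n_0\le n\le m\big\}.$$
This event occurs if the walk visits $(h,l)$ and never afterwards rises above $Z_{n_0}$. By (S5) with $k=1$, there is a constant $\delta>0$ such that $\mathbb P(\Omega_m)\ge\delta m^{-1/2}$ for large $m$.

Given $\Omega_m$, the first $n_0$ tosses are uniform over the $\binom{n_0}l$ paths ending at $(h,l)$. By reflection, $\binom{n_0}{l+k}$ of these paths reach level $k$. By (S2), their proportion is $B_k(h,l)$. Hence
$$\mathbb E(V_m\mid\Omega_m)=1-\frac{1-B_k(h,l)}k=\Psi_k(h,l).$$

Modify $\nu$ by stopping at $n_0$ on $\Omega_m$. This is again a backward stopping time, so Lemma S2 yields
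$$1\ \ge\ \mathbb EV_m+\mathbb P(\Omega_m)\big\{\Pi_g(h,l)-\Psi_k(h,l)\big\}.$$
Letting $m\to\infty$ shows that $\Pi_g(h,l)\le\Psi_k(h,l)$. Therefore
$$g(l,D)\ge\frac{h+D}{\Psi_k(h,l)}\qquad\text{for all }D\ge0\text{ and }0\le h\le l+k-1.$$
Maximizing over $h$ gives $g\ge g_k$.

*Corollary 1.* The correction $k+N+cD$ has $c_g=c$, so necessity is part (i). Conversely, $1/k+1/c\le1$ forces $k\ge2$ and $c\ge k'$. By (5) the correction is then at least $g_k$, and so it is valid. ∎

### S.8 Proof of Theorem 4

Condition on $\mathcal G$, which fixes $k$. Define the increasing concave function
$$\psi(y)=\begin{cases}1-1/k+y/k,&0\le y\le1,\\ y^{1/k},&y\ge1.\end{cases}$$
Consider one weight vector, and write $B=B_k(H,T)$ at its cutoff. We claim that its selection has $\mathrm{FDP}\le q_*\psi(B)$.

If $H<T+k$, then $B<1$ and the claim is (S4). If $H\ge T+k$, then (5) gives
$$\frac{\mathrm{FDP}}{q_*}\le\frac{H+D}{T+k+D}\le\frac H{T+k}\le\left(\prod_{i=0}^{k-1}\frac{H-i}{T+k-i}\right)^{1/k}=\psi(B).$$

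Let $B^{(1)},\dots,B^{(d)}$ be these variables for the $d$ weight vectors. Each has conditional mean at most one, by Lemma 1. Whichever selection is reported, Jensen's inequality gives
$$\mathbb E(\mathrm{FDP}\mid\mathcal G)\le q_*\,\mathbb E\Big\{\psi\Big(\sum_{i=1}^dB^{(i)}\Big)\,\Big|\,\mathcal G\Big\}\le q_*\psi(d)=q.\qquad∎$$

### S.9 Proof of Theorem 5

*Part (i).* By (5), $g_k(N(t),D(t))\le k+k'q_0R(t)\le qR(t)$. The counts are the same at the largest grid point not exceeding $t$. Hence $\tau_{g_k}\le t$.

*Part (ii).* At $t_p$, Assumption 2 gives
$$N=o_P(p_1),\qquad D\le up_1+o_P(p_1),\qquad R=p_1+o_P(p_1).$$
Fix $q_0\in(u,q)$. Since $k'\to1$ and $k=o(p_1)$, part (i) applies at $t_p$ with probability tending to one. All but $o_P(p_1)$ non-nulls are then selected.

*Part (iii).* The members of $\mathcal E$ have fair signs, which proves the first claim. For the second, suppose that a rule has power tending to one. It then selects $up_1+o_P(p_1)$ members of $\mathcal E$. Declare these variables null, along with the rest of $\mathcal E$. Assumption 1 still holds, and only $(1-u+o(1))p_1$ non-nulls remain. In this relabelled problem the FDP is at least $u-o_P(1)$, so $\liminf\mathrm{FDR}\ge u>q$. ∎
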